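# Compact Heuristics without Local Minima for ARA* on Undirected Graphs: Formal Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner that answers many queries on one map often inflates a precomputed heuristic to get solutions quickly. Inflation bounds the cost of the solution but not the effort of finding it, because the search can be trapped in local minima of the heuristic. Without inflation, every consistent heuristic built from short per-state labels is known to make A* expand a nearly linear number of states on some weighted grids. We show that on planar maps any fixed amount of inflation removes this obstacle. For every undirected planar graph with $n$ states and costs in $[1,W]$, and every $\delta\in(0,1]$, we construct labels of $\delta^{-2}\,\mathrm{polylog}(nW)$ words per state that define a consistent heuristic for every goal. With this heuristic, each iteration of ARA* with inflation $\epsilon>1+\delta$ expands only states on the path it returns. On arbitrary undirected graphs the same holds for $\epsilon>25k^2$, using a table of $O(kn^{1+6/k}\log n)$ words. Conversely, for fixed $k$, a consistent heuristic stored in $o(n^{1+1/k})$ bits forces polynomially many expansions on some graphs of constant diameter whenever $\epsilon<k/2$.

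**Keywords:** search, anytime search, weighted heuristics, consistent heuristics, local minima, distance labels

## 1 Introduction

A robot that works in one environment plans many times, toward many goals, and has little time for each plan. ARA* [10] is designed for short deadlines. It multiplies a consistent heuristic by a factor $\epsilon$, expands each state at most once per iteration, and publishes a solution within a factor $\epsilon$ of optimal. The evidence that it does so quickly, however, is experimental. An inflated search is fast while the heuristic leads downhill, and slow when it has to fill a local minimum [19]. A table of all true distances has no local minima, but its size is quadratic. We ask whether a *small* consistent heuristic can be free of local minima for all goals at once.

Existing constructions provide one of the two properties. Landmark heuristics [8] and metric embeddings [12] are consistent, but can have local minima. Approximate distance oracles [9, 17, 18] and greedy routing schemes [7] lead to the goal, but their estimates can jump across a short edge. Scaling such an estimate down makes it admissible, and need not make it consistent. The proof of the ARA* bound relies on consistency. Consistency also keeps that bound valid when new obstacles appear on the map.

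Here we construct compact heuristics with both properties. On undirected planar graphs, labels of polylogarithmic size suffice for any fixed $\epsilon>1$. On general undirected graphs, near-linear memory suffices for an inflation of $O(\log^2 n)$. In both cases ARA* runs unchanged and expands no state outside its solution.

The closest work known to us is by Eden, Indyk and Xu [6], who study how label length affects A* with $\epsilon=1$. For every $\alpha<1/2$ and every consistent heuristic with labels of $o(n^\alpha)$ words, they give a weighted grid on which A* scans $\Omega(n^{1-\alpha})$ states on average [6, Theorem 3.9]. Their matching upper bounds still leave a polynomial overhead. Our planar result shows that this trade-off disappears at $\epsilon=1.01$. The property we need also appears, for a single source, in the "strongly approximate distances" of Rozhoň et al. [15]. Their concern is computing such a function in parallel, and ours is storing $n$ of them compactly.

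The paper is theoretical. Section 2 explains the constructions and states the results, and the appendix contains the complete constructions and proofs.

## 2 Descending Heuristics

### 2.1 ARA* with a Descending Heuristic

Let $t$ be the goal and $c(x,y)>0$ the cost of an edge. A heuristic $h$ is *consistent* if $h(t)=0$ and $h(x)\le c(x,y)+h(y)$ on every edge. We call it *$K$-descending* if, in addition, every state $x\ne t$ has a successor $x^+$ with

$$c(x,x^+)\le K\,\bigl(h(x)-h(x^+)\bigr).$$

The word "descending" is borrowed from [16]. In terms of $V=Kh$, the two conditions read

$$\min_y\,\bigl(c(x,y)+V(y)\bigr)\;\le\;V(x)\;\le\;\min_y\,\bigl(K\,c(x,y)+V(y)\bigr).$$

These are the inequalities $g\le v\le g_\epsilon$ satisfied by the states that are not $\epsilon$ locally inconsistent in the analysis of ARA* [10, Appendix A]. There they describe values produced by a search. We require them of the heuristic, at every state and for every goal.

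When $\epsilon>K$, a step from $x$ to $x^+$ strictly lowers the priority $g+\epsilon h$. The search then never has a reason to return to an older state.

### 2.2 Planar Graphs: Hubs with Graded Slopes

As in planar distance oracles [9, 17], we cut the graph recursively along shortest paths and place hubs on these paths at all resolutions. We then make travel toward a hub slightly cheaper when the hub is coarser or belongs to an earlier cut. Discounting selected routes is an idea used in experience graphs [14] and in models of road networks [1]. Each goal activates a few hubs, and $V(x)$ is the cheapest cost of reaching the goal through active hubs. Such a function is descending by construction.

The difficulty is to evaluate $V(x)$ exactly from two short labels. A state far from the goal's region gains by heading for a hub on the boundary of that region. A state close to a long boundary does not, so it has to know hubs inside the region. But one state can be close to many regions, and one region to many states. We use planarity to divide the work. For each such contact, either the state stores hubs of the region or the goal activates hubs near the state, and each side handles only a few contacts.

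### 2.3 General Graphs: Basins and Trenches

In a general graph we give the states random levels, as in [18], and join each state to a parent of higher level using shifted distances, as in [13]. Every state owns a *basin*, in which its function slopes gently toward it. It also owns a *trench*, which drains its parent toward it. Outside these the function rises with slope $K$. The heuristic for a goal is the minimum of the functions of its ancestors.

A value is stored only where it improves on the values of the ancestors, as in pruned labeling [2]. We choose the parents so that trenches stay away from states of higher level, and this keeps the tables small.

### 2.4 Theoretical Properties of the Heuristics

The first theorem describes what a descending heuristic does to ARA*. Solutions are read off from back-pointers.

**Theorem 1** *Let $h$ be $K$-descending on a finite directed or undirected graph. In every call to ImprovePath with $\epsilon>K$, all expanded states lie on the path returned by that call. If the first call has $\epsilon>K$, it expands exactly the non-goal states of its solution.*

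The next theorem is our main result. A *word* holds an identifier or a path cost, and $h(x,t)$ denotes the heuristic value of $x$ for the goal $t$.

**Theorem 2** *Let $G$ be a connected undirected planar graph with $n\ge2$ states and costs in $[1,W]$, and let $0<\delta\le1$. In polynomial time one can give each state a label of $O(\delta^{-2}\log^{12}(nW))$ words with the following property. For every goal $t$, a $(1+\delta)$-descending heuristic $h(x,t)$ can be computed from the labels of $x$ and $t$, in time linear in their length.*

A single set of labels thus serves every start, every goal and every iteration of ARA* with $\epsilon>1+\delta$. Four-connected grids with arbitrary obstacles and symmetric costs are a special case.

**Theorem 3** *Let $G$ be a connected undirected graph with $n$ states and positive costs, and let $2\le k\le n$ be an integer. In expected polynomial time one can build a table of $O(kn^{1+6/k}\log n)$ words with the following property. For every goal $t$, a $25k^2$-descending heuristic $h(x,t)$ can be computed with $O(k)$ lookups.*

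Taking $k=\lceil\log n\rceil$ gives $O(n\log^2n)$ words and $K=O(\log^2n)$.

Both heuristics tolerate changes to the map. If costs rise arbitrarily or edges are removed, the heuristic stays consistent, so the ARA* bound still holds. If no edge is removed and each cost rises by a factor of at most $\alpha$, a $K$-descending heuristic stays $\alpha K$-descending, so Theorem 1 applies for $\epsilon>\alpha K$. Both statements follow directly from the definitions.

The last theorem shows that in general graphs the inflation has to grow as the memory shrinks.

**Theorem 4** *Fix an integer $k\ge2$. Suppose that every connected undirected unit-cost graph on $n$ states is encoded in $o(n^{1+1/k})$ bits, from which a fixed decoder, with no other access to the graph, computes a consistent heuristic for every goal. Then for all large $n$ there is such a graph, of diameter at most $k+1$, in which all but an $o(1)$ fraction of the start–goal pairs have the following property. For every $\epsilon\ge1$, ARA\* has expanded at least $\frac12n^{1/\epsilon-2/k}$ distinct states by the time it completes an iteration with inflation $\epsilon$.*

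For fixed $k$ and $o(n^{1+1/k})$ bits on unit-cost graphs, the inflation needed to avoid all wasted expansions therefore lies between $k/2$ and $O(k^2)$. The upper bound is Theorem 3 with $7k$ in place of $k$.

## 3 Conclusions

We have shown that inflation can provably replace both search effort and heuristic memory. On undirected planar graphs, any fixed inflation permits a consistent heuristic of polylogarithmic size per state on which ARA* wastes no expansion. Without inflation this is impossible [6]. On general undirected graphs the required inflation is polynomial in $k$ for memory $n^{1+1/k}$.

The results have three limitations. We have not closed the gap between $k$ and $k^2$. The constructions preprocess an explicitly given graph. Finally, the exponent in Theorem 2 is too large for direct use, and known oracles are smaller when only routes on a fixed map are wanted.

## A The Proofs

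### A.1 Pseudocode of ARA*

We write $f(x)=g(x)+\epsilon h(x)$. Initially the start state $x_0$ has $g(x_0)=0$ and is the only state in *OPEN*. All other $g$-values are infinite. Between calls to ImprovePath, $\epsilon$ is decreased, *INCONS* is moved into *OPEN*, and *CLOSED* is emptied.

```
procedure ImprovePath()
  while f(t) > the minimum of f over OPEN
    move a state x of minimum f from OPEN to CLOSED
    for each successor y of x with g(y) > g(x) + c(x,y)
      g(y) = g(x) + c(x,y);  point y back to x
      put y in INCONS if y is in CLOSED, and in OPEN otherwise
```

We use one result of [10, Theorem 1]. On any directed graph with a consistent heuristic, $g(t)$ is at most $\epsilon$ times the optimal cost whenever ImprovePath exits.

### A.2 Notations

The set of states is $S$, and $d$ is the shortest-path distance. Logarithms are to base 2. A function is *$K$-Lipschitz* if it changes by at most $Kd(x,y)$ between any two states $x$ and $y$.

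Both constructions produce a $K$-Lipschitz function $V_t$ with $V_t(t)=0$ that has the *descent property*: every $x\neq t$ has a neighbor $y$ with $V_t(y)\le V_t(x)-c(x,y)$. The heuristic $h(\cdot,t)=V_t/K$ is then $K$-descending.

We use three standard facts.

**Separators** ([11]; [17, Lemma 2.3]). Given a planar graph, a rooted spanning tree and nonnegative weights on the states, one can efficiently find three root paths of the tree whose removal leaves components of at most half the total weight each.

**Covers** [3]. For any undirected graph and any $r>0$, one can efficiently find $O(\log n)$ families of *clusters* such that:

- the clusters within one family are disjoint;
- every ball of radius $r$ lies inside some cluster;
- every cluster has a center and a spanning tree, inside the cluster, whose paths from the center have length at most $\beta r$, where $\beta=O(\log n)$.

**Random graphs** [4, Chapter 10]. Fix $k\ge 2$, and let $D=n^{1/k}$. With probability $1-o(1)$ the random graph $G(n,D/n)$ has diameter at most $k+1$, and every ball of integer radius $r\le k-1$ has $(1+o(1))D^r$ states.

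### A.3 Proofs

Section A.3.1 analyzes the search loop. Sections A.3.2 and A.3.3 treat planar and general graphs, and are independent of each other. Section A.3.4 proves the lower bound.

#### A.3.1 Properties of the main search loop

Fix a call with $\epsilon>K$. For $x\ne t$ with finite $g(x)$, the definition of $x^+$ gives

$$g(x^+)\le g(x)+c(x,x^+)\quad\Longrightarrow\quad f(x^+)<f(x).\tag{1}$$

**Lemma 5** *If $x$ is selected for expansion while INCONS is empty, then its expansion lowers $g(x^+)$.*

**Proof:** By the loop test, $f(x)<f(t)$, so $x\ne t$. Suppose that $g(x^+)\le g(x)+c(x,x^+)$ already holds. Then $f(x^+)<f(x)$ by (1).

Consider any state $y$ with $f(y)<f(x)$. It is not the goal, it is not in *OPEN*, and its $g$-value is finite. Since *INCONS* is empty, $y$ has been expanded since its $g$-value last changed. Hence $g(y^+)\le g(y)+c(y,y^+)$, and $f(y^+)<f(y)$. Starting from $y=x^+$, we obtain an infinite sequence of states with strictly decreasing $f$. This is impossible in a finite graph. ■

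**Proof of Theorem 1:** Let $x_1,x_2,\dots$ be the states expanded in the call. We show by induction that *INCONS* stays empty and that each $x_{j+1}$ points back to $x_j$, with $g(x_{j+1})=g(x_j)+c(x_j,x_{j+1})$.

When $x_j$ is expanded, the closed states $x_1,\dots,x_j$ have $g$-values at most $g(x_j)$. None of them is changed, so *INCONS* stays empty. By Lemma 5 and (1), the state $x_j^+$ is now in *OPEN* with $f(x_j^+)<f(x_j)$.

Before this expansion, the goal and all states in *OPEN* had $f$-values at least $f(x_j)$. If the loop continues, $x_{j+1}$ has a smaller $f$-value, so it was just updated by $x_j$. If the loop stops, then $f(t)\le f(x_j^+)<f(x_j)$, so the goal was just updated by $x_j$.

The back-pointers from $t$ therefore pass through all the expanded states. In the first call, $x_1$ is the start state. ■

#### A.3.2 Planar graphs

We first define regions and hubs, then decide which side stores each contact, and finally prove that two labels determine $V_t$. Set

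$$H=\lceil\log n\rceil,\qquad \Lambda=\lceil\log(2nW)\rceil,\qquad \gamma=\frac{\delta}{(H+1)(\Lambda+1)},\qquad \eta=\frac\gamma8 .$$

**Regions.** Fix a shortest-path tree of $G$. The set $S$ is the region of depth 0. For a region $R$, apply the separator fact to $G$ and this tree, with weight 1 on $R$ and 0 elsewhere. The three resulting paths are the *separators of $R$*, and each is a shortest path of $G$. The children of $R$ are the connected components that remain of $R$ when these paths are removed. Each child has at most $|R|/2$ states, so depths are at most $H$.

Distinct regions of equal depth are disjoint and not adjacent. A state outside $R$ that is adjacent to $R$ lies on a separator of a proper ancestor of $R$. Both statements follow by induction on the depth.

For $1\le j\le H$, let $Z_j$ be the set of states in no region of depth $j$, and let $b_j(u)=d(u,Z_j)$. If $u$ lies in a region $R$ of depth $j$, then a nearest state of $Z_j$ is adjacent to $R$. It therefore lies on a separator of a proper ancestor of $R$.

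**Hubs.** For a separator $Q$ and $0\le i\le\Lambda$, let $N_i(Q)$ be a maximal subset of $Q$ with pairwise distances at least $2^i$. Then $N_0(Q)=Q$, and each state of $Q$ is at distance less than $2^i$ from $N_i(Q)$. Since $Q$ is a shortest path,

$$\text{a ball of radius } r \text{ contains at most } 2r/2^i+1 \text{ states of } N_i(Q).\tag{2}$$

A *hub* is a tuple $\zeta=(R,Q,i,z)$, where $Q$ is a separator of $R$ and $z\in N_i(Q)$. We say that it belongs to $R$ and is located at $z$. Its *slope* is

$$a(\zeta)=1+\gamma\bigl((\Lambda+1)\,\mathrm{depth}(R)+\Lambda-i\bigr)\in[1,1+\delta].$$

For $i<\Lambda$, its *parent* is the hub $(R,Q,i+1,z')$, where $z'$ is a nearest state of $N_{i+1}(Q)$. The parent of $\zeta$, and every hub of a proper ancestor of $R$, has slope at most $a(\zeta)-\gamma$.

**Cores and links.** For each $0\le l\le\Lambda$, fix a cover for the radius $r_l=2^l$. A *tree path* is the path from the center of a cluster to one of its states, in the spanning tree of the cluster.

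Given a depth $j\ge1$ and a threshold $\tau>0$, a *core* is a connected component of the subgraph induced by $\{u:b_j(u)>\tau\}$. Each core lies in one region of depth $j$. Put $N=1+\lfloor8\beta/\eta\rfloor$.

**Lemma 6** *For each $j$ and $l$ there is a set of $O(\log n)$ thresholds in $[\eta r_l/4,\eta r_l/2]$ such that every tree path of the cover for $r_l$ meets at most $N$ cores for at least one of these thresholds.*

**Proof:** Choose $\tau$ uniformly from the interval. Since $b_j$ is 1-Lipschitz, an edge of cost $c$ has exactly one end in $\{b_j>\tau\}$ with probability at most $4c/(\eta r_l)$. A tree path has length at most $\beta r_l$, so it contains at most $4\beta/\eta$ such edges in expectation. With probability at least $1/2$ it contains at most $8\beta/\eta$ of them, and then it meets at most $N$ cores.

Thus, for any set of tree paths, some threshold works for at least half of them. There are $O(n\log n)$ tree paths, so $O(\log n)$ greedy choices suffice. ■

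A *configuration* consists of a depth $j\ge1$, an index $l$, one of the thresholds of Lemma 6, and one family of the cover for $r_l$. Within a configuration, a cluster $\Gamma$ and a core $C$ are *linked* if some $q\in\Gamma$ has a neighbor in $C$ and the tree path to $q$ meets at most $N$ cores. We fix one such path as the *witness* of the link.

**Lemma 7** *In each configuration, every link can be assigned to its cluster or to its core so that each cluster and each core owns $O(N)$ links.*

**Proof:** We use the sampling argument of Clarkson and Shor [5]. Take any collection of $m$ clusters and cores, and consider the links among them. Discard the links in which the center of the cluster lies in the core. There are at most $m$ of these.

Keep each core of the collection independently with probability $1/(N+1)$. A remaining link *survives* if its core is kept and no other core met by its witness is kept. This has probability at least

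$$\frac1{N+1}\Bigl(1-\frac1{N+1}\Bigr)^N\ge\frac1{e(N+1)} .$$

For each surviving link $(\Gamma,C)$, follow the witness from the center up to the first state that has a neighbor in $C$. This initial piece avoids every kept core, including $C$. For each cluster, the union of its pieces is a connected subset of the cluster.

These unions and the kept cores are pairwise disjoint connected sets. Contracting them shows that the surviving links form a simple bipartite minor of $G$. By planarity, at most $2m$ links survive. Taking expectations, the collection has at most $m+2e(N+1)m$ links.

Every nonempty collection therefore has a member with $O(N)$ links inside the collection. Give that member these links, remove it, and repeat. ■

**The two lists.** A state $x$ *sees* a region $R$ if $x\in R$, or if in some configuration $x$ lies in a cluster that owns a link to a core inside $R$. Define

$$\mathcal L(x)=\{(R,Q,i,z):\ x\text{ sees }R\text{ and }d(x,z)\le 2^{i+3}/\gamma\}.$$

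Let $i_l$ be the largest $i\ge0$ with $2^i\le\eta r_l/2$, or 0 if there is none. In either case $2^{i_l}>\eta r_l/4$. The set $\mathcal A(t)$ of *active* hubs is the smallest set that is closed under taking parents and contains the following hubs.

- **(a)** One hub $(R,Q,0,t)$, where $R$ is the deepest region containing $t$. Such a hub exists because $t$ lies in no child of $R$.
- **(b)** For each region $R\ni t$ of depth $j\ge1$, one hub of a proper ancestor of $R$, located at a nearest state of $Z_j$ to $t$.
- **(c)** For each configuration in which $t$ lies in a core $C$, and each link $(\Gamma,C)$ owned by $C$: all hubs $(R',Q,i_l,z)$ such that $R'$ is a proper ancestor of the depth-$j$ region containing $C$, and $z$ is within distance $(\beta+1)r_l$ of the center of $\Gamma$. Here $j$ and $l$ are those of the configuration.

Every active hub belongs to a region containing $t$.

**Lemma 8** *With $L=\log(nW)$, we have $|\mathcal L(x)|=O(L^{10}/\delta^2)$ and $|\mathcal A(t)|=O(L^{12}/\delta^2)$.*

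**Proof:** We have $1/\gamma=O(L^2/\delta)$ and $N=O(L^3/\delta)$, and there are $O(L^4)$ configurations. In each configuration a state lies in at most one cluster and at most one core. By Lemma 7, the clusters and cores containing a given state own $O(L^7/\delta)$ links in total.

So $x$ sees $O(L^7/\delta)$ regions. By (2), each contributes $O(\Lambda/\gamma)=O(L^3/\delta)$ hubs to $\mathcal L(x)$.

Again by (2), each link in (c) contributes $O(H\beta/\eta)=O(L^4/\delta)$ hubs. Items (a) and (b) contribute $O(L)$ hubs. Closing under parents multiplies the total by at most $\Lambda+1$. ■

**The function.** Define

$$V_t(x)=\min\ \sum_{h=1}^m a(\zeta_h)\,d(z_{h-1},z_h),\qquad z_0=x .$$

The minimum is over all sequences $\zeta_1,\dots,\zeta_m$ of active hubs whose locations $z_1,\dots,z_m$ end with $z_m=t$. We call the terms of the sum *legs*.

**Lemma 9** *The function $V_t$ is $(1+\delta)$-Lipschitz, vanishes at $t$, and has the descent property.*

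**Proof:** The hub in (a) gives $V_t(t)=0$. For a fixed sequence only the first leg depends on $x$, and its slope is at most $1+\delta$. A minimum of $(1+\delta)$-Lipschitz functions is $(1+\delta)$-Lipschitz.

For $x\ne t$, take an optimal sequence and delete its initial legs of length zero. Move along the first edge of a shortest path to its first hub. As the slope is at least 1, the cost of the sequence drops by at least the cost of that edge. ■

The next theorem is the main step. It shows that no discontinuity arises when $x$ ignores the hubs outside its list.

**Theorem 10** *For all $x$ and $t$,*

$$V_t(x)=\min\bigl\{a(\zeta)\,d(x,z)+V_t(z):\ \zeta=(R,Q,i,z)\in\mathcal A(t)\cap\mathcal L(x)\bigr\}.$$

**Proof:** Every active hub $\zeta$, located at $z$, satisfies $V_t(x)\le a(\zeta)d(x,z)+V_t(z)$. Call $\zeta$ *tight* if equality holds. The first hub of an optimal sequence is tight. Let $\zeta=(R,Q,i,z)$ be a tight hub of least slope, and write $a=a(\zeta)$. We show that $\zeta\in\mathcal L(x)$.

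Take an optimal sequence that starts with $\zeta$. All its hubs have slope at least $a$. Otherwise, going directly from $x$ to its hub of least slope would cost no more than the legs this replaces, and that hub would be tight.

Let $\pi$ be the walk from $x$ to $t$ obtained by following a shortest path along each leg. For a position $q$ on $\pi$, let $\rho(q)$ be the length of $\pi$ up to $q$. Then $V_t(x)\ge a\rho(q)+V_t(q)$. We claim:

> $(*)$ No active hub of slope at most $a-\gamma$ is located within distance $\gamma\rho(q)/4$ of a position $q$ on $\pi$.

Suppose that $\zeta'$, located at $z'$, were such a hub. Write $\rho=\rho(q)$ and $e=d(q,z')$. Slopes and the Lipschitz constant of $V_t$ are at most 2, so

$$a(\zeta')d(x,z')+V_t(z')\le(a-\gamma)\rho+2e+V_t(q)+2e\le a\rho+V_t(q)\le V_t(x).$$

Then $\zeta'$ would be tight, contrary to the choice of $\zeta$. This proves $(*)$.

*The distance condition.* If $i=\Lambda$, then $d(x,z)\le nW\le2^i$. If $i<\Lambda$, the parent of $\zeta$ is active and lies within $2^{i+1}$ of $z$. Applying $(*)$ at the end of the first leg gives $\gamma\,d(x,z)/4<2^{i+1}$. In both cases $d(x,z)\le2^{i+3}/\gamma$.

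*The state $x$ sees $R$.* This is clear if $x\in R$. Otherwise $R$ has depth $j\ge1$. Since $t\in R$, the walk $\pi$ meets $Z_j$. Let $q$ be the last position with $b_j(q)\le\eta\rho(q)$, and write $\rho=\rho(q)$. If $q$ were the final position, the hub in (b) would violate $(*)$. So $q$ has a next position $q'$.

Choose the least $l\ge0$ with $r_l\ge\rho$. We have $l\le\Lambda$, because $\rho\le V_t(x)\le2nW$. Every position $u$ after $q$ satisfies

$$b_j(u)>\eta\rho(u)\ge\eta(\rho+1)\ge\eta r_l/2 .$$

For every threshold of Lemma 6, the states $q'$ and $t$ therefore lie in the same core, and this core is inside $R$.

Let $\Gamma$ be a cluster containing the ball of radius $r_l$ around $x$. It contains both $x$ and $q$. Choose a threshold for which the tree path to $q$ meets at most $N$ cores. In the resulting configuration, $\Gamma$ is linked to the core $C$ containing $t$.

Suppose that $C$ owns this link. Let $p$ be a nearest state of $Z_j$ to $q$, so that $d(q,p)\le\eta\rho$. Either $q\in R$, or $q$ is adjacent to $R$ and $p=q$. In both cases $p$ lies on a separator $Q'$ of a proper ancestor $R'$ of $R$.

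Let $z'$ be a nearest state of $N_{i_l}(Q')$ to $p$. If $i_l=0$, then $z'=p$. Otherwise $l\ge1$, and $d(p,z')<\eta r_l/2<\eta\rho$. Hence

$$d(q,z')\le2\eta\rho=\gamma\rho/4 .$$

In particular, $z'$ is within $(\beta+1)r_l$ of the center of $\Gamma$. By (c), the hub $(R',Q',i_l,z')$ is active. Its slope is at most $a-\gamma$, which contradicts $(*)$.

So $\Gamma$ owns the link, and $x$ sees $R$. ■

**Proof of Theorem 2:** The label of a state $u$ has two lists, each sorted by hub. The first holds the value $a(\zeta)d(u,z)$ for each $\zeta\in\mathcal L(u)$. The second holds $V_u(z)$ for each $\zeta\in\mathcal A(u)$. By Theorem 10, merging the first list of $x$ with the second list of $t$ gives $V_t(x)$. Lemma 9 shows that $V_t/(1+\delta)$ is $(1+\delta)$-descending, and Lemma 8 bounds the length of the labels.

All steps take polynomial time. In Lemma 6 there are at most $n+1$ essentially different thresholds to try, and $V_t$ is a shortest-path computation over the active hubs. ■

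#### A.3.3 General graphs

We first build a forest whose routes stay close to shortest paths at every scale. We then define the basins and trenches and bound the tables. Set $K=25k^2$ and $p=n^{-1/k}$. Fix one shortest path for each ordered pair of states.

**Levels and centers.** Give each state $u$ an independent level $\lambda(u)\in\{0,\dots,k-1\}$, with $\Pr[\lambda(u)\ge j]=p^j$ for $j\le k-1$. Let $A_j=\{u:\lambda(u)\ge j\}$. A *scale* is an integer power of $4k$, where negative exponents are allowed. For a scale $s$, define

$$F_s(x)=\max_u\bigl(s\lambda(u)-d(x,u)\bigr),\qquad \Delta_s(x,z)=F_s(x)+d(x,z)-s\lambda(z).$$

The function $F_s$ is 1-Lipschitz and satisfies $F_s(x)\ge s\lambda(x)\ge0$. Consequently $\Delta_s(\cdot,z)$ is 2-Lipschitz, it does not increase along a shortest path to $z$, and

$$d(x,z)\le(k-1)s+\Delta_s(x,z).\tag{3}$$

Call $z$ an *$s$-center* if $F_s(z)=s\lambda(z)$. An $s$-center is also a center at every smaller scale, and at small enough scales every state is a center. The states of the highest occurring level are centers at all scales, and we call them *roots*. For any other state $y$, let $\sigma(y)$ be the least scale at which $y$ is not a center.

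**Parents.** Let $y$ be a non-root. Put $s=\sigma(y)$, $w(y)=s/(2k)$ and $A=A_{\lambda(y)+1}$. Let $z$ attain the maximum in $F_s(y)$. Since $y$ is not an $s$-center, $z\in A$.

On the shortest path from $y$ to $z$, let $m(y)$ be the first state within distance $w(y)$ of $A$. The *parent* of $y$ is a nearest state of $A$ to $m(y)$. The walk $\Pi_y$ follows the path from $y$ to $m(y)$, and then a shortest path to the parent. Its length is $\ell(y)$.

Levels increase from child to parent. The *chain* of $y$, consisting of $y$ and its ancestors, therefore has at most $k$ states and ends at a root. Concatenating the walks $\Pi$ along the chain gives the *route* of $y$. Let $L(y,z)$ be the length of the route up to a member $z$ of the chain. Let $y^s$ be the first $s$-center in the chain.

**Lemma 11** *Let $z=y^s$. Then $L(y,z)\le2s(\lambda(z)-\lambda(y))$, and every position $u$ on the route from $y$ to $z$ satisfies $\Delta_s(u,z)\le s$.*

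**Proof:** We prove by induction on the scale that

$$F_s(y)+L(y,z)\le F_s(z)+\frac sk\bigl(\lambda(z)-\lambda(y)\bigr).\tag{4}$$

Since $F_s(y)\ge s\lambda(y)$ and $F_s(z)=s\lambda(z)$, this implies the bound on $L(y,z)$. At small enough scales $z=y$, and (4) is trivial.

Every state before $z$ in the chain has $\sigma\le s$. Split the chain into single steps out of states with $\sigma=s$, and maximal runs of steps out of states with $\sigma\le s/(4k)$. It suffices to prove (4) for each piece.

Consider a single step from $y'$ to its parent $q$. Between $y'$ and $m(y')$ we move along a shortest path toward a maximizer, so $F_s$ rises by the distance traveled. The rest of the step has length at most $s/(2k)$. Hence $F_s(y')+\ell(y')\le F_s(q)+s/k$, and the level rises by at least one.

A run that starts at $y'$ ends at $z'=(y')^{s/(4k)}$. By induction, $L(y',z')\le\frac s{2k}(\lambda(z')-\lambda(y'))$. Since $F_s$ is 1-Lipschitz, $F_s(y')+L(y',z')\le F_s(z')+2L(y',z')$. This proves (4).

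Finally, if $u$ is on the route, then

$$F_s(u)+d(u,z)\le F_s(y)+L(y,z)\le s\lambda(z)+s.\qquad■$$

**Basins and trenches.** The basin of a root is $S$. For a non-root $z$, put $\hat s(z)=\sigma(z)/(4k)$, which is the largest scale at which $z$ is a center. Its basin is

$$\{u:\Delta_{\hat s(z)}(u,z)\le3\hat s(z)\}.$$

The *anchors* of $z$ are pairs $(u,b)$ of two kinds:

- $u$ is in the basin of $z$, and $b=d(u,z)$;
- $z$ is not a root, $u$ is a position on $\Pi_z$, and $b$ is the length of $\Pi_z$ from $z$ to $u$.

Anchors of the second kind form the trench. Define

$$\varphi_z(x)=\min_{\text{anchors }(u,b)}\bigl(Kd(x,u)+b\bigr),\qquad V_t(x)=\min_{z\text{ in the chain of }t}\bigl(\varphi_z(x)+L(t,z)\bigr).$$

**Lemma 12** *The function $V_t$ is $K$-Lipschitz, vanishes at $t$, and has the descent property.*

**Proof:** The first two statements are immediate. Given $x\ne t$, take the earliest $z$ in the chain that attains $V_t(x)$.

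We have $x\ne z$. Otherwise $z\neq t$, and the preceding member $y$ of the chain has $\varphi_y(x)\le\ell(y)$. It would attain the minimum as well.

Let $(u,b)$ attain $\varphi_z(x)$. If $u\ne x$, step along a shortest path toward $u$. If $u=x$ is a basin anchor, step along a shortest path toward $z$, which stays in the basin. If $u=x$ is a trench anchor, step back along $\Pi_z$. In each case $\varphi_z$ drops by at least the cost of the step. ■

**Lemma 13** *Let $z=y^s$, let $u$ be a position on the route from $y$ to $z$, and let $d(x,u)\le s$. Then $\varphi_z(x)+L(y,z)\le3ks$.*

**Proof:** Lemma 11 gives $\Delta_s(x,z)\le3s$, so $d(x,z)\le(k+2)s$ by (3).

We check that $x$ lies in the basin of $z$. This is clear if $z$ is a root or $s=\hat s(z)$. Otherwise $s\le\hat s(z)/(4k)$. Then $d(x,z)\le\hat s(z)/2$, and $\Delta_{\hat s(z)}(x,z)\le2d(x,z)\le\hat s(z)$.

Hence $\varphi_z(x)+L(y,z)\le(k+2)s+2(k-1)s=3ks$. ■

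We use two consequences. Taking $u=y$ and the least scale $s\ge d(x,y)$ gives, for all $x$ and $y$,

$$V_y(x)\le12k^2d(x,y).\tag{5}$$

Next let $y$ have parent $q$, and let $u$ lie on $\Pi_y$. For $s\ge\sigma(y)$, the state $y^s$ is a proper ancestor of $y$. Taking the least scale $s\ge\max\{\sigma(y),d(x,u)\}$ gives

$$V_q(x)+\ell(y)\le\begin{cases}3k\sigma(y)&\text{if }d(x,u)\le\sigma(y),\\ 12k^2d(x,u)&\text{otherwise.}\end{cases}\tag{6}$$

**The tables.** For a root $y$, store $\varphi_y(x)$ for all $x$. For a non-root $y$ with parent $q$, store $\varphi_y(x)$ only when

$$\varphi_y(x)<V_q(x)+\ell(y).$$

Since $V_y=\min\{\varphi_y,\,V_q+\ell(y)\}$, the omitted values are never needed. So $V_t(x)$ is found by following the chain of $t$, with one lookup of a $\varphi$-value per member.

For a non-root $y$ with parent $q$, let $U(y)$ consist of the following states $x$:

- those within distance $w(y)$ of a state that strictly precedes $m(y)$ on the shortest path from $y$;
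- those with $d(x,m(y))<d(m(y),q)$.

By the choice of $m(y)$ and $q$, the set $U(y)$ contains no state of $A_{\lambda(y)+1}$.

**Lemma 14** *If $y$ is not a root and $\varphi_y(x)$ is stored, then $\Delta_{\hat s(y)}(x,y)\le5\hat s(y)$ or $x\in U(y)$.*

**Proof:** Suppose that neither holds, and drop the argument $y$ from $\hat s,\sigma,w,m$ and $\ell$. Let $(u,b)$ attain $\varphi_y(x)$, and put $r=d(x,u)$. We show that $V_q(x)+\ell\le Kr+b$, so that the value is not stored. There are three cases.

*The anchor is in the basin.* Then $r>\hat s$, because $\Delta_{\hat s}(\cdot,y)$ is 2-Lipschitz. By (3), $d(u,y)\le(k+2)\hat s\le\sigma/2$. Apply (6) at the position $y$. If $d(x,y)\le\sigma$, the bound is $3k\sigma=12k^2\hat s<Kr$. Otherwise $d(x,y)\le2r$, and the bound is at most $24k^2r\le Kr$.

*The anchor is on $\Pi_y$, strictly before $m$.* Then $r>w$, because $x\notin U(y)$. Since $3k\sigma=6k^2w$, inequality (6) gives a bound of at most $12k^2r\le Kr$.

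*The anchor is on $\Pi_y$, between $m$ and $q$ inclusive.* Then $\ell=b+d(u,q)$. Also $r\ge d(u,q)$, since otherwise $d(x,m)<d(m,q)$ and $x\in U(y)$. By (5),

$$V_q(x)+\ell\le12k^2\cdot2r+b+r\le Kr+b.\qquad■$$

**Proof of Theorem 3:** By Lemma 12, $V_t/K$ is $K$-descending. It remains to bound the expected number of stored values.

Consider first the entries $(y,x)$ for which $y$ is a root or $\Delta_{\hat s(y)}(x,y)\le5\hat s(y)$. We count them as the bunches of [18] are counted. For such an entry, every $u\in A_{\lambda(y)+6}$ is farther from $x$ than $y$ is. This is vacuous for a root. Otherwise it follows from

$$\hat s\lambda(u)-d(x,u)\le F_{\hat s}(x)\le\hat s\lambda(y)-d(x,y)+5\hat s .$$

Fix $x$ and a level $j$, condition on $A_j$, and order $A_j$ by distance from $x$. If $j+6\le k-1$, each member belongs to $A_{j+6}$ independently with probability $p^6$. In expectation at most $p^{-6}$ members precede the first one that does. If $j+6\ge k$, then $\mathbb E|A_j|=p^{j-k}\le p^{-6}$. So the expected number of these entries is at most $kn^{1+6/k}$.

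By Lemma 14, all other entries have $x\in U(y)$. The set $U(y)$ is determined by four states, namely $y$, its maximizer, $m(y)$ and its parent, together with the position of $w(y)$ among the at most $n^2$ distances of the graph. It therefore belongs to a family of at most $2n^6$ sets that does not depend on the levels.

For $j+1\le k-1$, a fixed set of at least $9p^{-j-1}\ln n$ states misses $A_{j+1}$ with probability at most $n^{-9}$. By a union bound over the sets and the levels, with probability at least $1-2n^{-2}$ every non-root satisfies $|U(y)|\le9p^{-\lambda(y)-1}\ln n$. There are never more than $n^2$ entries, and $\mathbb E|A_j|=np^j$. Hence

$$\mathbb E\sum_y|U(y)|\le9kn^{1+1/k}\ln n+2 .$$

The total is $O(kn^{1+6/k}\log n)$ in expectation. We repeat the construction until its size is within twice this bound. Each attempt takes polynomial time. ■

#### A.3.4 The lower bound

A short code cannot rule out many edges of a random graph, so most of its heuristic values must be small. ARA* has to expand every nearby state with a small value before it can certify its bound.

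**Proof of Theorem 4:** Let $D=n^{1/k}$, and let $M=o(nD)$ bound the length of the code. Draw $G$ from $G(n,D/n)$.

For each string of at most $M$ bits, let $X$ be the set of pairs $\{y,t\}$ of distinct states for which the decoded value $h(y,t)$ or $h(t,y)$ exceeds 1. If the string encodes $G$, then by consistency no pair in $X$ is an edge. If $|X|\ge(M+n)n/D$, the probability that $X$ contains no edge is at most $e^{-(M+n)}$. There are fewer than $2^{M+1}$ strings.

So with probability $1-o(1)$, the heuristic of $G$ exceeds 1 on only $o(n^2)$ pairs. Fix a graph that has this property as well as the properties of random graphs stated in Section A.2.

Balls of radius $k-1$ have $o(n)$ states, so all but $o(n^2)$ pairs $(x_0,t)$ have $d(x_0,t)\ge k$. For each $r\le k-1$, the number of triples $(x_0,y,t)$ with $d(x_0,y)\le r$ and $h(y,t)>1$ is $o(n^2D^r)$. It follows that all but $o(n^2)$ pairs $(x_0,t)$ satisfy both of the following:

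- $d(x_0,t)\ge k$;
- for every integer $0\le r\le k-1$, at least $D^r/2$ states $y$ have $d(x_0,y)\le r$ and $h(y,t)\le1$.

Fix such a pair, and suppose that ARA* has just completed an iteration with inflation $\epsilon$. If $\epsilon\ge k$, the claimed bound is less than 1 and holds because the start state has been expanded. Otherwise put $r=\lceil k/\epsilon\rceil-2$, so that $0\le r\le k-2$ and $\epsilon(r+1)<k$.

Suppose that some $y$ with $d(x_0,y)\le r$ and $h(y,t)\le1$ has never been expanded. Add a directed edge of cost 1 from $y$ to $t$. The heuristic stays consistent, and the run of ARA* up to this point is unchanged. The bound of [10] in the new graph gives $g(t)\le\epsilon(r+1)<k$. But $g(t)\ge d(x_0,t)\ge k$, since only edges of $G$ have been used.

Thus all these states have been expanded. Their number is at least $D^r/2\ge\frac12n^{1/\epsilon-2/k}$. ■
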